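# Sampling and Volume Computation in Optimal Memory via Learned Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-direction methods handle ill-conditioning by learning a covariance matrix, which takes $d^2$ numbers. Without it, the known samplers pay polynomially in the condition number $D$. We show that a mean vector and a constant number of directions determine a full-rank preconditioner that lowers $D$ to $D^{9/10}$, and that its entries can be recomputed from function values. By recursion, an arbitrary convex body can be sampled, and its volume and covariance estimated, with $O(d\log(dD))$ bits of memory and $(\log D)^{O(\log(d\log D))}$ membership queries. This memory is optimal for sampling when $D\ge d$. The same bounds hold for sampling and integrating log-concave densities. The query bound is quasi-polynomial, and we do not obtain a polynomial one.

## 1 Introduction

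Zero-order (ZO) methods explore a function along random directions, and they are attractive when memory is scarce. Their efficiency depends on the distribution of those directions. Parfenov et al. (2026) propose to learn it. They learn the mean of a Gaussian and keep its covariance scalar, because a full covariance does not fit in memory. This raises a basic question: *is the benefit of a full covariance out of reach for a method that stores only a few vectors?*

We study the question for the tasks that depend most directly on the covariance: sampling from
$$\pi(dx)\propto e^{-f(x)}\,dx\quad\text{on a convex set in }\mathbb R^d,\qquad f\text{ convex},\tag{1}$$
and computing its normalizing constant. The case $f=0$ is uniform sampling and volume computation.

Two kinds of algorithms are known. A plain random walk stores one point and takes a number of steps polynomial in the ratio $D$ of the outer and inner radii. A walk preceded by rounding takes $\mathrm{poly}(d,\log D)$ steps, but stores a $d\times d$ matrix. A low-memory optimizer would not by itself close this gap, since the usual reductions from rounding to optimization store $d$ extreme points.

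The contributions are the following.

- **Encoding.** For any norm, one mean vector and a constant number of directions specify a set of points whose gradients precondition the norm (Theorem 1). No smoothness or low-rank structure is assumed.
- **Sampling, volume and covariance.** All three can be done with the memory of a constant number of vectors and quasi-polynomially many ZO queries (Theorem 2).
- **Log-concave densities.** The result extends to (1), and to convex minimization as its zero-temperature case (Corollary 1).

## 2 Related Work

### 2.1 Memory constraints

Woodworth and Srebro (2019) asked how memory trades off against queries in convex minimization. Polynomial lower bounds were proved by Marsden et al. (2022), Chen and Peng (2023), and Menart, Nikolov and Shamir (2026). With $O(d\log(1/\varepsilon))$ bits, gradient descent uses $O(\varepsilon^{-2})$ queries, and the recursive cutting-plane method of Blanchard, Zhang and Jaillet (2023) uses $(C\log(1/\varepsilon))^d$. The latter is the closest earlier algorithm.

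For feasibility with a separation oracle, Blanchard (2024) showed that near-linear memory forces a polynomial dependence on the conditioning. That problem provides no interior point, whereas we are given one, as is standard in sampling.

### 2.2 Sampling with adapted directions

Polynomial-time sampling and volume computation go back to Dyer, Frieze and Kannan (1991). Rounding by the empirical covariance is developed by Kannan, Lovász and Simonovits (1997). Liu, Peng, Stepin and Tang (2026) reach $\tilde O(d^3)$ membership queries for rounding. These methods keep the affine map in memory.

Several of our ingredients are known:

- Preconditioning by outer products of gradients is the idea of full-matrix AdaGrad (Duchi, Hazan and Singer, 2011).
- Subgradients are obtained from finite differences at random points, as in Lee, Sidford and Vempala (2018).
- Recomputing instead of storing follows Savitch (1970). Linear algebra in linear space is studied by Liu, Nguyen and Yang (2025).
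- Lemma 6 is a quantitative relative of the rank-one theorem of Alberti (1993). Its proof uses Minty's parametrization of a monotone graph.

## 3 Algorithm and Theoretical Analysis

### 3.1 Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean norm and $B$ for its unit ball, and take $d\ge2$.

- A norm $\phi$ has *distortion* $D$ if, after a known rescaling, $\|u\|/D\le\phi(u)\le\|u\|$.
- A pair $(x,W)$ is a *$\kappa$-rounding* of a convex body $K$ if $x+WB\subseteq K\subseteq x+\kappa WB$. We put $\|u\|_W=\|W^{-1}u\|$.
- A point $x\in K$ is a *$\kappa$-center* if $K-x\subseteq\kappa(x-K)$. The point of a $\kappa$-rounding is a $\kappa$-center.

**Assumption 1.** $K$ is convex, $B\subseteq K\subseteq DB$, and $K$ is given by a membership oracle.

An algorithm uses $M$ bits if at most $M$ bits persist between queries, as in Woodworth and Srebro (2019). It may use fresh random bits. In the analysis it also has a read-only random tape that it can reread, and each subroutine run uses its own part of the tape. Appendix A.4 removes the tape.

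A function oracle at precision $b$ returns values within $2^{-b}$, and repeats its answer when a call is repeated. A matrix with dyadic entries is *implicit* if a deterministic routine returns any requested entry from the stored data, the tape and the oracle.

Throughout, $n$ is an integer exceeding a large absolute constant $n_0$, with $d\le n$ and all distortions at most $2^n$. We set $N=n^{280}$. No exponent is optimized.

### 3.2 Motivation

Every gradient $p$ of a norm satisfies $|\langle p,u\rangle|\le\phi(u)$. So the gradients at any set of points give an outer approximation of the unit ball. If the points have a short description, the oracle stores this approximation for us.

The difficulty is to make the approximation tight in every direction. For a norm that is a maximum of many pieces, random points may all fall on one piece. We therefore learn the mean of the points by solving an auxiliary convex problem. That problem is better conditioned than the original, so it can be solved recursively.

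### 3.3 Theoretical Algorithm

**Algorithm 1 (Encode).** The input is a norm $\phi\le\|\cdot\|$, a number $\eta\in[2^{-n},1]$, and a matrix $A$ with
$$n^2\|z\|\le\phi_\eta(Az)\le n^4\|z\|,\qquad \phi_\eta:=\phi+\eta\|\cdot\|.\tag{2}$$

1. Draw independent $g,s_1,\dots,s_N\sim\mathcal N(0,I)$ and set $c=A^{-\top}g$.
2. Define
$$U(x)=\frac1{\eta^2}\Big[\frac1N\sum_{i=1}^N\phi(x+s_i)-\langle c,x\rangle\Big]+\frac{N^2}2\|x\|^2,\qquad S=\{U\le\min U+1\}.$$
3. Choose any $n^5$-rounding $(\mu,W)$ of $S$.
4. Draw fresh $w_1,\dots,w_{281}\sim\mathcal N(0,n^{14}WW^\top)$ and $t_1,\dots,t_{N^2}\sim\mathcal N(0,I)$.
5. Store $\mu$ and $w_1,\dots,w_{281}$.

The vectors $s_i$ and $t_j$ are read from the tape. So the stored vectors describe the set
$$\mathcal Y=\{\mu+t_j\}_j\cup\{\mu+s_i\pm w_l\}_{i,l}.$$
Almost surely $\phi$ is differentiable on $\mathcal Y$. Put $\omega(u)=\max_{y\in\mathcal Y}|\langle\nabla\phi(y),u\rangle|$.

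### 3.4 What the stored directions encode

**Theorem 1.** With probability at least $3/4$, every $u\in\mathbb R^d$ satisfies
$$\omega(u)\le\phi(u)\le N^2\Big(\eta\|u\|+\frac{\omega(u)}\eta\Big).$$

If $\phi$ has distortion $D$ and $\eta=D^{-1/5}$, then $\omega(u)+\|u\|/D$ approximates $\phi(u)$ within a factor $\mathrm{poly}(n)D^{4/5}$.

**Intuition.** The random tilt $c$ makes $U$ curve upward in every direction in which $\phi$ is large. This curvature can come from many of the terms $\phi(x+s_i)$, and then the gradients at the points $\mu+t_j$ detect it.

It can also come from a single term that sits on a kink too rare for fresh points to hit. Such a term is curved in essentially one direction only. A gradient difference along a stored $w_l$ recovers that direction, and the same few $w_l$ serve all terms at once.

### 3.5 Guarantees

**Theorem 2.** Let Assumption 1 hold, let $\delta\in(0,1/2)$, and put $n=\lceil n_0(d+\log D+1/\delta)\rceil$. With $O(d\log(nD))$ bits and
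$$(2+\log_nD)^{O(\log n)}\tag{3}$$
membership queries, a randomized algorithm does each of the following with probability at least $1-\delta$.

- (a) It outputs a point within distance $\delta$ of a uniform point of $K$, under a suitable coupling.
- (b) It estimates $\operatorname{vol}K$ within a factor $1\pm\delta$.
- (c) It prints, entry by entry, a matrix between $(1-\delta)\operatorname{Cov}(K)$ and $(1+\delta)\operatorname{Cov}(K)$.

**Corollary 1.** Let $f:B\to\mathbb R$ be convex and $D$-Lipschitz, with $D\ge1$ and $f(0)=0$. Use values of $f$ at precision $O(\log(nD))$, within the bounds of Theorem 2. With probability at least $1-\delta$, one can sample from $e^{-f}\mathbf 1_B$ in the sense of (a), estimate $\int_Be^{-f}$ within $1\pm\delta$, and find $x\in B$ with $f(x)\le\min f+1$.

**Discussion.** Bound (3) is polynomial when $D=\mathrm{poly}(n)$, and it is $D^{o(1)}$ whenever $\log D/\log n\to\infty$. For $D=2^{\sqrt d}$ and constant $\delta$, it is $d^{O(\log d)}$, whereas the bound for a plain walk is $2^{O(\sqrt d)}$. For minimization to accuracy $\varepsilon=1/D$, the exponent $d$ of Blanchard, Zhang and Jaillet becomes $O(\log n)$.

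The memory in (a) is optimal for large $D\ge d$ and $\delta=1/12$. Take the bodies $[0,(D-1)\theta]+B$, with $\theta$ ranging over a $10/D$-separated set of $D^{\Omega(d)}$ unit vectors. With probability at least $1/4$, a sampler must land within distance $2$ of $[D\theta/2,D\theta]$. These regions are disjoint, so one final memory state serves at most four of them. Hence $\Omega(d\log D)$ bits are necessary.

## 4 Zero-order Framework

We now implement Algorithm 1 from function values. Two standard tools are needed.

**Lemma 1.** Suppose the entries of a $d\times d$ matrix are $b$-bit dyadic numbers available on request, with $b\ge\log d$. Any minor can be computed exactly with $\mathrm{poly}(d,b)$ requests and $O(db)$ bits. Within the same bounds, any entry of the inverse, or of the Cholesky factor of a positive definite matrix and of that factor's inverse, can be computed to precision $O(b)$.

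**Lemma 2.** Fix a constant $a$, and let $B\subseteq K\subseteq n^aB$ be given by its gauge. Use $n^{O(1)}$ calls at precision $O(b+\log n)$ and $O(d(b+\log n))$ bits. With probability $1-n^{-10}$, one obtains:

- a point within $2^{-b}$ of a uniform point;
- the volume and an implicit covariance, each within a factor $1\pm1/n$;
- an $n^2$-rounding with a stored point and an implicit matrix.

For the last two items $b=0$ suffices.

The main routine takes a norm of distortion $D$. It returns an implicit $W$ such that $(0,W)$ is an $n^2$-rounding of the unit ball of that norm.

**Algorithm 2 (Round$(\phi,D)$).**

1. If $D\le N^{40}$, apply Lemma 2 and return its matrix.
2. Take a power of two $\eta\in[D^{-1/5},2D^{-1/5}]$. Make up to $n$ independent attempts:
   - (a) Obtain $A$ satisfying (2) from Round$(\phi_\eta,D^{9/10})$.
   - (b) Run Algorithm 1, using Lemma 4 below for its line 3. Keep only $\mu$ and the $w_l$.
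   - (c) For $y\in\mathcal Y$, let $p_y$ be the vector of coordinate forward differences of $\phi$ with step $D^{-5}$. Replace it by $0$ if some forward and backward difference quotients differ by more than $D^{-2}$.
   - (d) Let $Q=D^{-2}I+\sum_yp_yp_y^\top$. Let $T$ be implicit, with $\frac14I\preceq T^\top QT\preceq I$.
   - (e) Accept if the computed values $\phi(Te_j)$ are at most $5N^2D^{4/5}$ for all $j$.
3. For the first accepted $T$, return $T\cdot\text{Round}(\phi\circ T,D^{9/10})$.

The next two lemmas pass from norms to general bodies. They assume that Round fails with probability at most $n^{-9}$ at the stated distortion.

**Lemma 3.** Let $x$ be an $n^3$-center of $K$, with $\rho B\subseteq K-x\subseteq\rho DB$ for a known $\rho$, and suppose the gauge of $K-x$ is available. The outputs of Lemma 2 for $K$ can be obtained with probability $1-2n^{-9}$. This takes one run of Round at distortion $D$, and $n^{O(1)}$ entry requests and gauge calls.

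**Lemma 4.** Let $U$ be convex and $\Lambda$-Lipschitz on $10rB$. Suppose $rB\subseteq\{U\le\tau_0\}\subseteq3rB$ for a known $\tau_0\ge\min U+1$, and $n^3\Lambda r\le2^n$. Then $O(n^3)$ successive uses of Lemma 3, at distortion $n^3\Lambda r$, give an $n^5$-rounding of $\{U\le\min U+1\}$. Only a point and a level are kept between uses.

**Proposition 1.** Round fails with probability at most $n^{-9}$. Running it, and then computing any entry of its output, takes $O(d\log(nD))$ bits and (3) calls at precision $O(\log(nD))$.

## 5 Conclusion

A method does not have to store a covariance matrix in order to use one. A few learned vectors tell it where to look, and the oracle supplies the rest. This gives sampling and integration in the memory of a constant number of vectors, with no polynomial dependence on the conditioning.

The result concerns complexity, and its exponents are far too large for practice. The algorithm is randomized. Whether $\mathrm{poly}(d,\log D)$ queries suffice in this memory is not settled here, and neither is Question 2 of Woodworth and Srebro.

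## Appendix A. Missing Proofs

### A.1 Two geometric lemmas

**Lemma 5.** Let $V$ be finite and convex with $\min V=0$. Suppose the density proportional to $e^{-V}$ has mean $z$ and covariance $P^2$, where $P\succ0$. Then:

- (i) $V(z)\le\mathbb EV\le d$;
- (ii) $\{V\le4d\}\subseteq z+8dPB$;
- (iii) $V\le10d$ on $z+\frac14PB$;
- (iv) $P\preceq I/N$ if $V$ is $N^2$-strongly convex.

*Proof.* (i) For a minimizer $x^*$ we have $V(x)\le\langle\nabla V(x),x-x^*\rangle$. The right side has mean $d$ by integration by parts. Jensen's inequality gives the rest.

(ii) Let $V(x)\le4d$, and put $\Phi(y)=y+(x-y)/(4d)$. Then $V\circ\Phi\le V+1$, and $\Phi$ has Jacobian at least $3/4$. So $\mathbb E[\psi\circ\Phi]\le4\,\mathbb E\psi$ for every $\psi\ge0$. Taking $\psi=\langle\cdot-z,\theta\rangle^2$ and using Jensen's inequality gives $|\langle x-z,\theta\rangle|\le8d\|P\theta\|$ for all $\theta$.

(iii) The convex set $\{V\le10d\}$ has mass at least $0.9$. If it missed a point of $z+\frac14PB$, some standardized one-dimensional marginal $X$ would have $\Pr(X\ge\frac14)\le0.1$. But $\Pr(X\ge0)\ge1/e$ and $X$ has density at most $1$ (Lovász and Vempala, 2007, Lemmas 5.4–5.5). This is a contradiction, since $1/e-1/4>0.1$.

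(iv) This is the Brascamp–Lieb inequality. ∎

For Algorithm 1 define
$$\Delta(s,x,u)=\frac{\phi(x+s+u)+\phi(x+s-u)-2\phi(x+s)}{N\eta^2},\qquad\Delta_i(u)=\Delta(s_i,\mu,u).$$
Each $\Delta_i$ is even, convex and nonnegative, and vanishes at $0$. Moreover,
$$U(\mu+u)+U(\mu-u)-2U(\mu)=\sum_i\Delta_i(u)+N^2\|u\|^2.\tag{4}$$

**Lemma 6.** With probability at least $1-n^{-4}$ over $(g,s_1,\dots,s_N)$, there are linear hyperplanes $E_1,\dots,E_N$ with the following property. For every $n^5$-rounding $(\mu,W)$ of $S$,
$$\Delta_i(u)\le1\qquad\text{whenever }u\in E_i\text{ and }\|u\|_W\le n^{23}.$$

*Proof.* Fix $i$, condition on the $s_j$ with $j\ne i$, and write $s=s_i$. We use two elementary facts.

First, a smooth map of $\mathbb R^d$ with nonsingular Jacobian, at bounded distance from the identity, is a diffeomorphism (Hadamard's theorem).

Second, let $\gamma_a$ be the density of $\mathcal N(0,aI)$ with $a\ge1$, and put $\rho=1+1/d$. Since $\|y+b\|^2\le\rho\|y\|^2+(1+d)\|b\|^2$,
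$$\gamma_a(y)\le e\,\gamma_{\rho a}(y+b)\qquad\text{if }\|b\|\le d^{-1/2}.\tag{5}$$

*Separating one term.* Let $\tilde\phi$ be a smooth mollification of $\phi$ with $|\tilde\phi-\phi|\le\eta^2$. By (2), $\|A^\top\nabla\tilde\phi\|\le n^4$. Put $h=\tilde\phi/(N\eta^2)$ and $\theta=c/\eta^2$. Up to an error of $1/N$,
$$U(x)=U_0(x)+h(x+s)-\langle\theta,x\rangle,$$
where $U_0$ is $N^2$-strongly convex and does not depend on $(g,s)$.

Let $z(\theta')$ and $P(\theta')^2$ be the mean and covariance of the density proportional to $e^{\langle\theta',x\rangle-U_0(x)}$. Then $\nabla z=P^2$. Define $\theta'$ by
$$\theta=\theta'+q,\qquad q=\nabla h(z(\theta')+s).$$
With $H=\nabla^2h(z+s)$, the map $\theta'\mapsto\theta$ has Jacobian $I+HP^2$, so it is a diffeomorphism. The matrix $J=\partial q/\partial\theta$ is similar to $I-(I+PHP)^{-1}$, so its eigenvalues are nonnegative. Let $\sigma_2(J)$ be their second elementary symmetric polynomial.

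*Two large eigenvalues are unlikely.* Put $v=\eta^2A^\top q$ and $\lambda=n^4/N$. Then $\|v\|\le\lambda$, and $\partial v/\partial g$ is similar to $J$. For $t=1/(\lambda\sqrt d)$ and any fixed $s$, the map $g\mapsto g+tv$ is a diffeomorphism. By (5),
$$t^2\int\sigma_2(J)\,\gamma_\rho(g)\,dg\le e\int\det(I+tJ)\,\gamma_{\rho^2}(g+tv)\,dg=e.\tag{6}$$

*Passing to a neighborhood.* Put $k(a)=h(z+Pa)$. Set $a=P^{-1}s$ and $\zeta=a+\nabla k(a)$. The map $(\theta,s)\mapsto(\theta',\zeta)$ is a diffeomorphism, and
$$d\theta\,ds=\det(I+PHP)\,d\theta'\,ds=\det P(\theta')\,d\theta'\,d\zeta.$$
Hence the map $T_b$ that fixes $\theta'$ and sends $\zeta$ to $\zeta+b$ preserves Lebesgue measure in $(g,s)$.

This map moves $g$ by at most $2\lambda$. It moves $s$ by at most $\|b\|/N$, because $\zeta\mapsto a$ is nonexpansive and $P\preceq I/N$. So (5) and (6) give
$$\mathbb E\,\sigma_2(J\circ T_b)\le e^3d\lambda^2\qquad\text{for every fixed }\|b\|\le n^{66}.\tag{7}$$

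Define
$$F(b)=k(a+b)-k(a)-\langle\nabla k(a),b\rangle,\qquad\tilde F(b)=\min_{b'}\Big\{F(b')+\tfrac12\|b'-b\|^2\Big\}.$$
Then $0\le\tilde F(b)\le\|b\|^2/2$. The minimizing $b'$ satisfies $(a+b')+\nabla k(a+b')=\zeta+b$. So $\nabla^2\tilde F(b)=I-(I+\nabla^2k(a+b'))^{-1}$, which is similar to $J\circ T_b$.

Put $R=n^{32}$ and $r=12dR^2\le n^{66}$. Let $\mathcal G$ be the event that $\sigma_2(\nabla^2\tilde F)$ has average less than $r^{-4}$ over the centered disc of radius $r$ in every coordinate plane. By (7) and Markov's inequality,
$$\Pr(\mathcal G^c)\le e^3d^3\lambda^2r^4\le n^{276}/N^2=n^{-4}/N.$$
This allows a union bound over $i$. Assume $\mathcal G$ from now on.

*The envelope is flat on a hyperplane.* Let $\mathcal Q=\{p:\tilde F^*(p)\le1\}$, where $^*$ denotes the convex conjugate. This set is convex and compact, contains $0$, and lies in $\sqrt2B$.

Suppose that two vectors of $\mathcal Q$ have a $2\times2$ minor of absolute value at least $12/r$. In that coordinate plane, their projections and $0$ form a triangle of area at least $6/r$ and perimeter less than $6$. This triangle contains a disc of radius $2/r$.

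For $p$ in the concentric disc of radius $1/r$, and $b$ in the plane,
$$\tilde F(b)-\langle p,b\rangle\ge\|b\|/r-1.$$
So this function of $b$ has a minimizer with $\|b\|\le r$. The gradient of $\tilde F$ restricted to the plane therefore maps the disc of radius $r$ onto a set of area at least $\pi/r^2$. Its Jacobian is at most $\sigma_2(\nabla^2\tilde F)$, which contradicts $\mathcal G$.

Thus any two vectors of $\mathcal Q$ span a parallelogram of area at most $12d/r=R^{-2}$. It follows that $\mathcal Q$ lies within $1/R$ of a line through the origin and its longest vector. For $b$ orthogonal to this line with $\|b\|\le R$, we have $\langle p,b\rangle\le1$ on $\mathcal Q$. If $1<\tilde F^*(p)<\infty$, then $p/\tilde F^*(p)\in\mathcal Q$, so $\langle p,b\rangle\le\tilde F^*(p)$. Conjugating gives $\tilde F(b)\le1$.

Let $e_1,\dots,e_{d-1}$ be an orthonormal basis of the complement of the line. There are points $b_j^\pm$ with $F(b_j^\pm)\le1$ and $\|b_j^\pm\mp Re_j\|\le\sqrt2$. Put $m_j=(b_j^++b_j^-)/12$ and $v_j=(b_j^+-b_j^-)/12$. Then
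$$F(m_j\pm v_j)\le1,\qquad\|m_j\|\le\tfrac14,\qquad\|v_j-Re_j/6\|\le\tfrac14.$$

*Moving to $\mu$.* Work in the coordinates $x=z+Pb$. Let $V$ be $U_0-\langle\theta',\cdot\rangle$ minus its minimum. Then $U=V+F+\text{const}$ up to $1/N$.

By Lemma 5(i), $(V+F)(0)\le d$, so $V+F\le4d$ on $S$. Hence $F\le4d$ on $S$. By Lemma 5(ii), $S\subseteq8dB$, so $\|u\|\le8d\|u\|_W$ in these coordinates.

By Lemma 5(iii), $U(m_j)\le\min U+12d$. Convexity of $U$ then gives $\|m_j-\mu\|_W\le L:=25dn^5$. So $m_j'=\mu-(m_j-\mu)/L$ lies in $S$, and
$$\mu\pm\frac{v_j}{L+1}=\frac1{L+1}(m_j\pm v_j)+\frac L{L+1}m_j'.$$
Thus $F\le4d$ at both points, and $\Delta_i(v_j/(L+1))\le8d+4/N\le9d$.

Let $E_i$ be the span of the $v_j$. For $u=\sum_j\alpha_jv_j$ we have $\|u\|\ge R\|\alpha\|_1/(7\sqrt d)$, so $E_i$ is a hyperplane. If $\|u\|_W\le n^{23}$, then
$$9d(L+1)\|\alpha\|_1=O(d^{7/2}n^{28}/R)\le1.$$
Since $\Delta_i$ is even and convex, $\Delta_i(u)\le1$. ∎

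### A.2 Proof of Theorem 1

**Proof sketch.** Scale $u$ so that (4) equals $1$. The tilt forces $\phi(u)\le n^7\eta$. The value $1$ must come from the quadratic term, from many small $\Delta_i$, or from one large $\Delta_i$. In the first case $\|u\|$ is large, and in the other two $\omega(u)$ is large.

The bound $\omega\le\phi$ always holds. Every exceptional event below has probability $o(1)$ as $n\to\infty$, so their union has probability at most $1/4$. Put $\beta=n^{-3}$.

**STEP I: the set $S$ is small.** Let $\bar x$ and $\Sigma$ be the mean and covariance of the density proportional to $e^{-U}$. Then $\partial\bar x/\partial c=\Sigma/\eta^2$, which is bounded. Gaussian integration by parts in $g$ gives
$$\eta^{-2}\,\mathbb E\operatorname{tr}(A^{-1}\Sigma A^{-\top})=\mathbb E\langle c,\bar x\rangle.$$

Put $\bar s=\frac1N\sum_i\|s_i\|$. Every $x$ with $U(x)\le U(0)+d$ satisfies
$$\phi(x)+\tfrac12\eta^2\|x\|^2\le\langle c,x\rangle+2\bar s+d.\tag{8}$$
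This covers all of $S$, and also $\bar x$ by Lemma 5(i).

By (2), $\langle c,x\rangle\le\|g\|\phi_\eta(x)/n^2$. If $\|g\|\le n^2/2$, then (8) gives $\langle c,\bar x\rangle\le2\bar s+d+\frac12$. For every $g$, (8) and $\|c\|\le\|g\|$ give $\langle c,\bar x\rangle\le2\|g\|^2/\eta^2+2\bar s+d$. Since $\eta\ge2^{-n}$, the Gaussian tail contributes negligibly, and $\mathbb E\langle c,\bar x\rangle\le4n$.

By Markov's inequality we may assume $\operatorname{tr}(A^{-1}\Sigma A^{-\top})\le n^2\eta^2$. Lemma 5(ii) and (2) now yield
$$\phi(u)\le n^4\cdot24d\cdot n\eta\le n^7\eta\qquad\text{for }u\in\tfrac32(S-S).\tag{9}$$
We may also assume $\|g\|\le n$ and $\bar s\le n$. Then (8) gives $S\subseteq8^nB$.

**STEP II: many small terms.** For independent $Y_i\in[0,\beta]$, the bound $\mathbb Ee^{Y_i/\beta}\le e^{2\mathbb EY_i/\beta}$ gives
$$\Pr\Big(\sum_iY_i\ge2\,\mathbb E\sum_iY_i+\tfrac1{16}\Big)\le e^{-1/(16\beta)}.$$
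Apply this to $Y_i=\min\{\Delta(s_i,x,u),\beta\}$ on a net of $8^nB\times B$ with mesh $\eta^2/1000$. The net has $2^{O(n^2)}$ points, and $N\Delta$ is $4/\eta^2$-Lipschitz in each of $x$ and $u$. We may therefore assume, for all $\|u\|\le1$,
$$\sum_i\min\{\Delta_i(u),\beta\}\le2N\,\mathbb E_s\min\{\Delta(s,\mu,u),\beta\}+\tfrac18,$$
where $s$ is a fresh standard Gaussian.

The sets $\{p:|\langle p,u\rangle|>\tau\}$ have VC dimension $O(d)$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), with probability $1-o(1)$ the $N^2$ independent vectors $\nabla\phi(\mu+t_j)$ meet every such set of probability above $1/N$. Thus, for all $u$,
$$\Pr_s\big(|\langle\nabla\phi(\mu+s),u\rangle|>\omega(u)\big)\le1/N.$$

Let $\|u\|\le1/N$. Shifting $s$ by $\pm u$ changes its law by at most $1/N$ in total variation. So, except with probability $4/N$, both numbers $|\langle\nabla\phi(\mu+s\pm u),u\rangle|$ are at most $\omega(u)$. In that case convexity gives $\Delta(s,\mu,u)\le2\omega(u)/(N\eta^2)$. Altogether,
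$$\sum_i\min\{\Delta_i(u),\beta\}\le\frac{4\omega(u)}{\eta^2}+8\beta+\frac18\qquad\text{for }\|u\|\le1/N.\tag{10}$$

**STEP III: one large term.** Assume the event of Lemma 6. We show that
$$\|u\|_W\le3n^5\ \text{ and }\ \Delta_i(u)>\beta\quad\Longrightarrow\quad\omega(u)\ge\eta^2.\tag{11}$$

Use coordinates in which $W=I$, and let $\nu_i$ be a unit normal of $E_i$. Each $w_l$ satisfies $|\langle\nu_i,w_l\rangle|\ge6n^5$ with probability at least $1-1/n$. Since $Nn^{-281}=1/n$, we may assume that every $i$ has such a direction $w$. We may also assume $\|w_l\|\le n^8$ for all $l$.

By (4), $\Delta_i\le2$ on the unit ball. Write $u=\alpha\nu_i+b$ with $b\in E_i$. If $|\alpha|\le\beta/4$, convexity gives $\Delta_i(u)\le2|\alpha|+3n^{-18}\le\beta$. So $|\alpha|>\beta/4$.

Next write $u=\vartheta w+b'$ with $b'\in E_i$. Then
$$n^{-11}/4\le|\vartheta|\le1/2,\qquad\|b'\|\le n^8.$$
Convexity gives $\beta<\frac12\Delta_i(w)+n^{-15}$, so $\Delta_i(w)\ge\beta$.

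Put $p=\nabla\Delta_i(w)$ and $m=\langle p,w\rangle$. Then $m\ge\Delta_i(w)\ge\beta$. For $b\in E_i$ of length $n^{23}$, the subgradient inequality gives $\langle p,b\rangle\le1+m\le2m/\beta$. Hence $|\langle p,b'\rangle|\le2mn^{-12}$, and
$$|\langle p,u\rangle|\ge m\,(n^{-11}/4-2n^{-12})\ge n^{-14}/8.$$

On the other hand, $N\eta^2p$ is the difference of the gradients of $\phi$ at the points $\mu+s_i\pm w\in\mathcal Y$. So $|\langle p,u\rangle|\le2\omega(u)/(N\eta^2)$, and (11) follows.

**STEP IV: conclusion.** Scale $u\ne0$ so that (4) equals $1$. Then $\|u\|\le1/N$ and $U(\mu\pm u)\le\min U+3$. By convexity, $u\in\frac32(S-S)$. So $\|u\|_W\le3n^5$, and $\phi(u)\le n^7\eta$ by (9).

If $N^2\|u\|^2\ge1/4$, then $\phi(u)\le2n^7N\eta\|u\|$.

Otherwise $\sum_i\Delta_i(u)\ge3/4$. If every $\Delta_i(u)$ is at most $\beta$, then (10) gives $\omega(u)\ge\eta^2/8$. If not, (11) gives the same bound. Thus $\phi(u)\le8n^7\omega(u)/\eta$. ∎

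### A.3 Proofs for Section 4

**Proof of Lemma 1.** Scale the matrix to have integer entries. A minor then has $O(db)$ bits. Modulo a prime $p>d$ with $O(\log(db))$ bits, compute the traces of the first $d$ powers of the submatrix by repeated matrix–vector products. Newton's identities give the determinant modulo $p$, using $O(d)$ residues of memory. Combine $O(db)$ primes one at a time by Chinese remaindering.

The other entries are ratios of minors, possibly multiplied by the square root of such a ratio. ∎

**Proof of Lemma 2.** We use the following fact (Lovász and Simonovits, 1993; Kannan, Lovász and Simonovits, 1997). Let $B\subseteq K\subseteq RB$, and start from a density at most twice the uniform one. The lazy ball walk with a suitable radius $r=1/\mathrm{poly}(d,1/\gamma)$ is then within total variation $\gamma$ of uniform after $\mathrm{poly}(d,R,1/\gamma)$ steps.

Start uniformly in $B$ and pass through the bodies $K\cap2^{j/d}B$, whose consecutive volume ratios are at most $2$. This gives samples with any fixed inverse-polynomial error.

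Run the walk with rounded increments. While its decisions agree with those of the exact walk, the rounding errors only add. A proposal falls within distance $\zeta$ of the boundary with probability $O(d\zeta/r)$. So precision $O(b+\log n)$ suffices.

Counting samples estimates the consecutive volume ratios, and hence the volume. Any entry of the empirical covariance $\hat\Sigma$ is obtained by replaying the walks from the tape.

A body with mean $0$ and covariance $I$ lies between $B$ and $(d+1)B$ (Kannan, Lovász and Simonovits, 1995). By Chebyshev's inequality, $n^{O(1)}$ samples estimate the mean and covariance within $1/n$ in those coordinates. The empirical mean and half the Cholesky factor of $\hat\Sigma$ then form a $3(d+2)$-rounding. ∎

For a symmetric body, the point of a rounding may be replaced by $0$. This justifies line 1 of Algorithm 2.

**Proof of Lemma 3.** The body $C=(K-x)\cap(x-K)$ satisfies $C\subseteq K-x\subseteq n^3C$. Its norm is the larger of the gauges at $\pm u$, and has distortion $D$. Round gives $W$ with $B\subseteq W^{-1}(K-x)\subseteq n^5B$. Apply Lemma 2 to this body and map the outputs back. Lemma 1 supplies $\det W$ for the volume. For sampling, the precision is raised by $O(\log(2+\rho D))$. ∎

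**Proof of Lemma 4.** Maintain a level $\tau$ and an $n^2$-center $x$ of $K_\tau=\{U\le\tau\}$, starting from $(\tau_0,0)$. Put $\sigma=\tau-U(x)$ and $\Gamma=\tau-\min U$. For a minimizer $x^*$, the point $x-(x^*-x)/n^2$ lies in $K_\tau$. By convexity,
$$\Gamma/(n^2+1)\le\sigma\le\Gamma.$$

Compute $\sigma$ within $1/(100n^2)$. While the result exceeds $1/(4n^2)$, choose $\tau'$ with $\tau-\tau'\in[\sigma/3,\sigma/2]$. This happens at least once. Then
$$x+\tfrac12(K_\tau-x)\subseteq K_{\tau'}\subseteq K_\tau,$$
so $x$ is a $2n^2$-center of $K_{\tau'}$.

Also $K_{\tau'}-x$ lies between the balls of radii $1/(10n^2\Lambda)$ and $6r$. Its gauge is computed by bisection. This is stable under oracle errors because $U$ is convex and $\tau'-U(x)\ge1/(10n^2)$. Lemma 3 gives an $n^2$-rounding of $K_{\tau'}$, and we continue with its point.

Each step reduces $\Gamma$ by a factor $1-\Omega(n^{-2})$, and initially $\Gamma\le2^n$. So there are $O(n^3)$ steps. At the end $1/(10n^2)\le\Gamma\le1$, and therefore
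$$K_\tau\subseteq\{U\le\min U+1\}\subseteq x^*+10n^2(K_\tau-x^*).$$
The last rounding is thus an $n^5$-rounding of this set. ∎

**Proof of Proposition 1.** We use induction on the recursion depth. The case $D\le N^{40}$ is Lemma 2, so let $D>N^{40}$. An attempt is abandoned if a subroutine exceeds its memory, precision or query bound.

*Lines 2(a) and 2(b).* The norm $\phi_\eta$ has distortion $2/\eta\le D^{9/10}$. Multiplying its rounding matrix by $n^4$ gives (2). We compute $c$ by Lemma 1 and discard $A$. With probability $1-o(1)$ we have $\|c\|\le1$.

Then $U$ is $\frac{N^2}2\|x\|^2$ plus a $2\eta^{-2}$-Lipschitz function. Lemma 4 applies with $r=8\eta^{-2}$, $\Lambda=11N^2r$, and $\tau_0$ equal to $U(0)+N^2r^2$ rounded up. Its distortion is at most $N^3\eta^{-4}\le D^{9/10}$. By induction, all these calls succeed with probability $1-O(n^{-6})$.

*Line 2(c).* Evaluate $\phi$ within $D^{-9}$. Each coordinate of a subgradient lies between the backward and forward quotients. So a retained $p_y$ is within $1/D$ of a subgradient, whatever vectors were stored. This gives $|\langle p_y,u\rangle|\le2\phi(u)$. Since $|\mathcal Y|\le2N^2$,
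$$\|Q^{1/2}u\|\le3N\phi(u)\qquad\text{in every attempt.}\tag{12}$$

The set $S$ contains a ball of radius $1/\Lambda$. So, given lines 1–3 of Algorithm 1, each $y\in\mathcal Y$ is Gaussian with covariance at least $D^{-2}I$. The backward quotient is the forward quotient at a point shifted by $D^{-5}$, and both are bounded by $1$. Their nonnegative gap therefore has mean at most $2D^{-4}$.

By Markov's inequality and a union bound, every $p_y$ is retained with probability $1-o(1)$. In that case $\omega(u)\le2\|Q^{1/2}u\|$.

*Lines 2(d) and 2(e).* Obtain $T$ from the inverse Cholesky factor of $Q$, by Lemma 1. On the event of Theorem 1,
$$\phi(u)\le N^2(\eta D+2/\eta)\|Q^{1/2}u\|\le4N^2D^{4/5}\|Q^{1/2}u\|.$$
So an attempt is accepted with probability at least $1/2$.

Conversely, by (12) and the test, every accepted $T$ satisfies
$$\frac{\|z\|}{6N}\le\phi(Tz)\le6\sqrt d\,N^2D^{4/5}\|z\|.$$
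The distortion of $\phi\circ T$ is thus at most $N^4D^{4/5}\le D^{9/10}$, so line 3 is valid.

*Failure probability.* An error inside an attempt cannot invalidate an accepted $T$. So Round fails only if, along the chain of calls in line 3, some level rejects $n$ attempts or the final use of Lemma 2 fails. The chain has $O(\log n)$ levels, so the probability is at most $n2^{-n}+n^{-10}\le n^{-9}$.

*Resources.* Let $b(D)$, $q(D)$ and $M(D)$ bound the precision, the number of calls and the memory, both for a run and for one entry.

Each inner oracle is built from $\phi$ by affine substitutions, finite sums and bisections. All their Lipschitz constants and inverse slopes are $\mathrm{poly}(D)$. One inner call therefore costs $n^{O(1)}$ calls to $\phi$, with $O(\log D)$ extra bits of precision.

A level makes $n^{O(1)}$ recursive runs and entry requests, and only one recursive instance is in memory at a time. The oracle given to that instance uses only $\phi$, the tape and stored vectors. In particular, it never calls another recursive instance.

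The level itself holds a constant number of vectors and the workspaces of Lemmas 1 and 2. Multiplication by $T$ adds $O(\log D)$ bits to each output entry. Hence
$$b(D)\le b(D^{9/10})+O(\log D),$$
$$q(D)\le n^{O(1)}q(D^{9/10}),$$
$$M(D)\le M(D^{9/10})+O(d\log D).$$
The values of $\log D$ decrease geometrically, and the depth is $O(\log(2+\log_nD))$. This gives the stated bounds. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Put $K_j=K\cap2^jB$, so that $K_0=B$ and $K_j\subseteq K_{j+1}\subseteq2K_j$. Since $0\in K_j$, an $n^2$-rounding $(x,W)$ of $K_j$ is a $3n^2$-rounding of $K_{j+1}$. Moreover, $WB\supseteq B/n^2$.

The gauge about $x$ is found by bisection, and Lemma 3 applies at distortion $2n^2D$. Repeat for $j\le\log_2D$, keeping only the current point. The last use gives (a), (b) and (c). Proposition 1 bounds the resources, and the failure probability is $O(n^{-8})$. The same proof works when $K$ is given by a gauge oracle.

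*Removing the tape.* We follow Newman (1991). Put $b=O(\log(nD))$. All queries lie in a grid of $2^{O(db)}$ points, and at most $O(b)$ bits of each answer are used. So there are $2^{2^{O(db)}}$ possible answer tables. The same bound holds for the number of sets of outputs in (a) and (b).

For (c), attach one event to each table that arises from a body. The event is that the output is accurate for one fixed body consistent with that table. Any two bodies with the same table have covariances within $1\pm O(1/n)$, since the algorithm succeeds on both.

By Hoeffding's inequality and a union bound, some list of $2^{O(db)}$ tapes reproduces the probabilities of all these events within $1/n$, for all tables. The list is part of the algorithm, which the oracle model permits. The algorithm stores a random index into the list, using $O(db)$ bits. All errors are $O(1/n)\le\delta$. ∎

**Proof of Corollary 1.** *Minimization.* For $x\in\mathbb R^d$ put $t=\max\{1,\|x\|\}$ and
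$$\tilde f(x)=t\,\big(f(x/t)/D+2\big).$$
As a function of $(x,t)$ on $\|x\|\le t$, this perspective is jointly convex and nondecreasing in $t$. So $\tilde f$ is convex. It is $5$-Lipschitz and satisfies $t\le\tilde f\le3t$.

Apply Lemma 4 to $U=nD\tilde f$, with $r=1$ and $\tau_0=3nD$. If $x$ is the resulting point, then $x_1=x/t$ satisfies $f(x_1)\le f^*+1/n$, where $f^*=\min f$.

*Sampling and integration.* Compute $\tau_0\in[f^*+4/n,\,f^*+6/n]$. For $j\le n^3$, put $\tau_j=\tau_0+j/n$ and $K_j=\{x\in B:f(x)\le\tau_j\}$. Each $K_j$ contains the ball of radius $1/(nD)$ about $(1-\frac1{nD})x_1$, and its gauge about that point is found by bisection. So the algorithm of Theorem 2 applies to it.

Put $a_j=e^{-\tau_j}-e^{-\tau_{j+1}}$, except that the last weight is $e^{-\tau_j}$. On the last body, $\sum_ja_j\mathbf 1_{K_j}$ is within a factor $e^{6/n}$ of $e^{-f}$.

Outside the last body, $f-f^*\ge n^2$. Halving distances to a minimizer shows that this region has relative mass at most $2^de^{-n^2/2}$.

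Hence $\sum_ja_j\operatorname{vol}K_j$ estimates the integral within $1\pm O(1/n)$. We store it in floating-point form. To sample, choose $j$ with probability proportional to its estimated term, in one pass, and then sample from $K_j$. The tape is removed as above. ∎
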